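\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Dissipation in a dilute gas at short times: A staircase in phase space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the scales of phase space at which dissipated work is stored in a gas of hard spheres. The gas is released from equilibrium in a smooth nonconstant potential and then follows Newton's equations. We work in the Boltzmann--Grad limit, up to a fixed fraction of the mean free time, and measure all velocities exactly and all positions with resolution $\delta$. Let $\eps$ be the diameter, with the mean free path of order one. The relative entropy per particle of the forward versus the backward process is then asymptotically a staircase: it is independent of $\delta$ for $\eps^{k+1}\ll\delta\ll\eps^{k}$, and it rises by a positive amount at each of the scales $\eps,\eps^2,\eps^3,\dots$ The lowest step is Boltzmann's $H$ function, so that at this level the coarse grained entropy of Gibbs obeys the $H$ theorem. The steps approach the dissipated work at least geometrically. All of it is recovered if and only if $\delta$ is smaller than every power of $\eps$.
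\end{abstract}

\maketitle

Boltzmann and Gibbs left us two accounts of the growth of entropy. Boltzmann's $H$ function involves the distribution of a single molecule. Gibbs retained the distribution of all the molecules, whose entropy is constant, and obtained an increase by averaging it over small cells of phase space~\cite{gibbs}. His prescription does not say how small the cells should be. In this letter we find the scales at which their size matters, for a dilute gas of hard spheres at short times.

The question acquired a thermodynamic meaning through the work of Kawai, Parrondo and Van den Broeck~\cite{kpv}. For a Hamiltonian system driven away from equilibrium, they proved that $\av{W_{diss}}=k_BT\,D(\rho\|\widetilde\rho)$. Here $D$ is the relative entropy, and $\rho$ and $\widetilde\rho$ describe the process and its time reverse at one instant. Coarse graining turns this equality into a lower bound. Such bounds have been evaluated in solvable stochastic models~\cite{gpv}, and the role of the cell size has been explored numerically~\cite{falcioni}. For a gas, it is understood that the information discarded by Boltzmann goes into correlations~\cite{info}, and the correlations among a fixed number of particles are known in detail~\cite{onesided,annals}. The relative entropy, however, involves all the particles at once. To our knowledge, its dependence on the resolution has not been determined for the deterministic gas.

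Consider spheres of unit mass and diameter $\eps$ in the three-dimensional unit torus, with $k_BT=1$. Write $z=(x,v)$, let $M(v)$ be the normalized Maxwellian, and set $\mu=\eps^{-2}$. The ideal gas $\Pi$ is the Poisson process of intensity $\mu M\,dz$. The spheres start in grand canonical equilibrium at activity $\mu$ in a potential $V(x)$. Their number is of order $\mu$, and the mean free path is of order one. At time zero the potential is switched off, and $\rho$ denotes the state at a later time $t$. At that instant the backward process is still in equilibrium, so $\widetilde\rho$ is $\Pi$ conditioned on the absence of overlaps. The identity of Ref.~\cite{kpv} holds with the grand potential in place of the free energy.

A resolution is a function $\delta(\eps)$ with values in $\{1/2,1/4,\dots\}$. The measurement records, for every particle, its exact velocity and the cube of the grid of mesh $\delta$ that contains its center. The visible dissipation is the relative entropy of the outcomes,
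\[
D_\delta=D(\rho^\delta\|\widetilde\rho^{\,\delta})\le\av{W_{diss}}.
\]
All limits are taken as $\eps\to0$, and $a\ll b$ means $a/b\to0$. We say that $\delta$ has \emph{level} $k=0,1,2,\dots$ if $\eps^{k+1}\ll\delta\ll\eps^k$. Finally, let $f_t$ solve the Boltzmann equation with $f_0=e^{-V}M$, and put
\[
H(f)=\int\psi(f/M)\,M\,dz,\qquad \psi(y)=y\ln y-y+1 .
\]

\medskip
\noindent\textbf{Theorem.} \emph{Let $V$ be smooth and nonconstant. There are $t_*>0$ and $C<1/t_*$, depending only on $V$, such that for $0<t\le t_*$ one has $\av{W_{diss}}/\mu\to H(f_0)$ and the following hold.}

\emph{(i) If $\delta$ has level $0$, then $D_\delta/\mu\to H(f_t)$.}

\emph{(ii) If $\delta$ and $\delta'$ have the same level, then $(D_\delta-D_{\delta'})/\mu\to0$.}

\emph{(iii) If $\delta$ has level $k\ge1$ and $\delta'$ has level $k-1$, then $\liminf\,(D_\delta-D_{\delta'})/\mu>0$.}

\emph{(iv) If $\delta$ has level $k$, then}
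\[
\limsup\,(\av{W_{diss}}-D_\delta)/\mu\le(Ct)^{k+1}.
\]

The mechanism goes back to Krylov, and underlies the clock model for the Lyapunov exponent of a gas~\cite{krylov}: every collision multiplies an error by about $1/\eps$. An observer at level $k$ can therefore undo $k$ successive collisions and no more. To turn this observation into a statement about entropy, we reduce the many-particle problem to the insertion of one extra sphere.

We use three facts from Lanford's theory~\cite{lanford,onesided}. Let $\mu^nF_n(s)$ be the density of ordered $n$-tuples of particles at time $s$. For small $t_*$ and all times up to $t_*$:

(L1) $F_n\le C^n\exp(-\sum_i|v_i|^2/4)$ for all $n$.

(L2) $F_n(s)-f_s^{\otimes n}\to0$, uniformly in $s$ and in a neighborhood of any configuration whose backward free flights never meet. The solution $f$ is continuous and positive.

(L3) If $S_\tau$ results from running $n$ isolated particles $S$ backward for a time $\tau$, then $F_n(t,S)-F_n(t-\tau,S_\tau)=O(\tau)$. The constant depends on $n$ and on a bound for the speeds, but not on $\eps$.

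Here and below we disregard null sets, including the one on which the dynamics is undefined. The constant $C$ may change from line to line. We will decrease $t_*$ finitely many times, never in a way that depends on $k$.

Let us \emph{rewind} a configuration $Z$ given at time $t$, and call the elapsed backward time $s\in[0,t]$ the \emph{age}. Particles that overlap at age zero are treated as ghosts, which fly freely and are ignored by the others. Let $A(Z)$ be the sum of $-V$ over the positions of the non-ghosts at age $t$. Put $J=e^A$ if there is no overlap, and $J=0$ otherwise. Liouville's theorem and the conservation of energy give
\[
\frac{d\rho}{d\Pi}=\frac J\cZ,\qquad
\ln\cZ=\mu\int(e^{-V}-1)\,dx+O(\mu\eps).
\]
We used that a Poisson gas of density $O(\mu)$ is free of overlaps with probability $e^{-O(\mu^2\eps^3)}$. It follows that $\av{W_{diss}}$ and $D(\rho\|\Pi)$ both equal $\mu H(f_0)+o(\mu)$.

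It suffices to prove the theorem with $D_\delta$ replaced by $I_\delta=D(\rho^\delta\|\Pi^\delta)$. Indeed, $D_\delta=I_\delta-\av{\ln\kappa}+o(\mu)$, where $\kappa$ is the $\Pi$-probability of no overlap given the measurement. Let $\Omega_n(\lambda)$ be the volume of the $n$-tuples of positions that are connected by distances at most $\lambda$. Counting spanning trees gives
\begin{equation}
\sum_{n\ge2}\frac{(C\mu)^n}{n!}\,\Omega_n(\lambda)=O(\mu^2\lambda^3)
\quad\text{if }\mu\lambda^3\to0 .
\label{cayley}
\end{equation}
Now $\kappa$ is a product of factors $\kappa_G$ over the groups $G$ of particles connected through cubes at distance at most $\eps$. By (L1), the mean contribution of a group to $-\ln\kappa$ is bounded by the integral of $-\kappa_G\ln\kappa_G\le1$, with weight $C\mu$ per particle. Equation~(\ref{cayley}) with $\lambda=\eps+4\delta$ yields $D_\delta=I_\delta+o(\mu)$ for $\delta\le\eps^{5/6}$. For coarser grids, $I_\delta-o(\mu)\le D_\delta\le D_{\delta_1}$ with $\eps^{5/6}/2<\delta_1\le\eps^{5/6}$. Statement (i) for $I$ then gives the same conclusion.

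Our basic object is the insertion ratio
\[
r(z)=r(z,Z)=J(Z+z)/J(Z).
\]
Mecke's formula~\cite{last} gives, for $\Phi\ge0$,
\begin{equation}
\Big\langle\sum_i\Phi(z_i,Z-z_i)\Big\rangle
=\mu\int\av{r(z)\Phi(z,Z)}M\,dz .
\label{mecke}
\end{equation}
In particular, by (L2),
\begin{equation}
\av{r(z)}=F_1(t,z)/M\to g_t(z):=f_t(z)/M
\label{mean}
\end{equation}
locally uniformly. There are no exceptional points: a Galilean transformation taking $z$ to the origin shows that $\av{r(z)}$ is continuous.

Let $r_\delta(z)$ be the average of $r$ over the cube containing $x$, with $v$ and $Z$ held fixed. We claim that, for $\delta\le\delta'$,
\begin{align}
I_\delta&\le\mu\int\av{\psi(r_\delta)}M\,dz,\label{wu}\\
0\le I_\delta-I_{\delta'}&\le\mu\int\av{\psi(r_\delta)-\psi(r_{\delta'})}M\,dz .\label{han}
\end{align}
Wu's inequality~\cite{wu} states that a law of density $L$ with respect to $\Pi$ has relative entropy at most the mean, under that law, of $\mu\int\psi(L(Z+z)/L(Z))M\,dz$. For $L=d\rho^\delta/d\Pi^\delta$, the ratio $L(Z+z)/L(Z)$ is the conditional $\rho$-average of $r_\delta(z)$ given the measurement. Jensen's inequality proves Eq.~(\ref{wu}).

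For Eq.~(\ref{han}), condition on the $\delta'$-measurement. Under $\Pi$ the $\delta$-cubes of the particles are then independent and uniform. By Han's inequality~\cite{blm}, $I_\delta-I_{\delta'}$ is at most the mean sum of the relative entropies of each cube given the other cubes. By convexity, this sum can only increase if the exact positions of the other particles are given. The position of particle $i$ then has a density proportional to $r(\cdot,Z-z_i)$, so that its contribution is the mean of $\ln(r_\delta/r_{\delta'})$ at $(z_i,Z-z_i)$. Summing with Eq.~(\ref{mecke}) gives Eq.~(\ref{han}).

We must therefore find the scales on which the random function $r$ varies. This requires comparing several rewindings of the same particles. A family of \emph{replicas} of a finite set consists of at most four subsets. Each is rewound on its own, possibly after shifting its particles by prescribed vectors. We also allow one particle to be a ghost up to a prescribed age. Two particles are \emph{linked} if, at some age, the first one in some replica is within $2\eps$ of the second one in the same or another replica. In every replica, each connected component moves as it would in isolation, and $A$ is additive over components. The following estimate adapts the cluster bounds of Ref.~\cite{cluster} to replicas.

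\medskip
\noindent\textbf{Lemma 1.} \emph{Fix a particle $(x,v)$, and a family of replicas for it and $m$ further particles. Then}
\[
\frac{\mu^m}{m!}\int_{\rm connected}\prod_{i=1}^me^{-|v_i|^2/4}dz_i
\le[C(t+\eps)]^me^{|v|^2/16}.
\]

\emph{Proof.} Put $n=m+1$, and let $E$ be the sum of the $n$ squared speeds. Order the links by the age at which they appear, and those present at age zero by their length. Retain the $m$ links that join previously separate components, and call them \emph{mergers}.

Until they merge, two components move in isolation. Their relative position is thus determined by the two particles and replicas involved, the age $s$, and an impact vector $\eps b$, with $|b|\le2$, orthogonal to the relative velocity $w$. Its volume element is $\eps^2|w|\,ds\,db$. The $m$ relative positions are volume preserving coordinates.

By conservation of energy in each replica, the sum of $|w|$ over all choices of particles and replicas is at most $Cn^{3/2}E^{1/2}$. A merger at age zero has total volume at most $Cn^2\eps^3$. We integrate from the last merger to the first, gaining a factor $1/m!$ from their ordering. The connected positions have volume at most
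\[
[C\eps^2(t+\eps)n^2(1+E/n)^{1/2}]^m/m!\,.
\]
To finish, use $n^m\le e^nm!$ and $(1+E/n)^{m/2}\le C^me^{E/16}$. $\square$
\medskip

Apply this to the replicas $Z$ and $Z+z$. By (L1), the probability that $z$ is connected to exactly $m$ particles obeys a bound of the same form, and in that event $r\le e^{C(m+1)}$. For small $t_*$ we obtain
\begin{equation}
\av{r(z)^4}\le Ce^{|v|^2/16}.
\label{moment}
\end{equation}

The proof also provides coordinates. For fixed $m$, mergers at age zero have vanishing weight. The remaining configurations are described by finitely many discrete choices and by the following \emph{parameters}: the velocities relative to $v$, and the ages $s_q$ and impact vectors $b_q$ of the mergers. In these parameters the measure of Lemma 1 is dominated by an integrable density independent of $\eps$. Hence a property that holds for almost every parameter value, once $\eps$ is small, fails only on a set of vanishing measure.

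\medskip
\noindent\textbf{Lemma 2.} \emph{Suppose that there are no shifts. For almost all parameters and small $\eps$, the trajectories of all replicas run along finitely many straight space-time lines, which form a tree. Its vertices are the mergers. Each has two incoming lines and, if $|b_q|<1$, the two further lines that a collision would produce. The lines converge as $\eps\to0$, and the limits, extended to all real ages, meet only at common vertices. Collisions occur only at vertices.}

\emph{Proof.} Construct the limiting lines by setting $\eps=0$ in the positions while keeping the scattering rule. Each merger joins two separate trees, so the result is a tree. By Galilean invariance, we may replace the initial velocities by the relative velocities $w_q$ at the mergers.

The velocity difference $d_q$ of two lines at vertex $q$ is $\pm w_q$, $\pm w_q^*$ or $(\pm w_q\pm w_q^*)/2$, where $w_q^*$ is the scattered relative velocity. It depends only on $(w_q,b_q)$, and has an absolutely continuous distribution in $\mathbb R^3$. If the path between two lines passes through vertices $1,\dots,p$, their relative position at age $s$ is
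\begin{equation}
\sum_{q=1}^pd_q\,(s-s_q).
\label{path}
\end{equation}
For $p=1$ and almost every $d_1$, this lies in $\mathbb Z^3$ only at $s=s_1$. For $p\ge2$ and distinct ages, the pair $(\sum d_q,\sum s_qd_q)$ is absolutely continuous in $\mathbb R^6$. The line (\ref{path}) then almost surely avoids $\mathbb Z^3$.

The actual lines have the same velocities as the limiting ones and differ from them by $O(\eps)$ in position. By induction over the mergers, no other collision occurs for small $\eps$. $\square$
\medskip

We next record how errors propagate through a vertex. Suppose that the positions and velocities on the two incoming lines are perturbed by $O(\eta)$, and their relative position at the vertex by $\eta(e+o(1))$. Let $e_\perp$ be the component of $e$ orthogonal to $w$. The impact vector then changes by
\begin{equation}
\Delta b=(\eta/\eps)(e_\perp+o(1)).
\label{amplify}
\end{equation}
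If $\eta\ll\eps$ and $|b|\ne1$, a collision remains a collision and a miss remains a miss. The place and age of a collision change by $O(\eta)$, and the outgoing velocities change by $(\eta/\eps)(\pm e'+o(1))$. Moreover $e'\ne0$ if $e_\perp\ne0$, because the map $b\mapsto w^*/|w|$ has constant nonzero Jacobian for hard spheres. If instead $\eps\ll\eta\ll1$ and $e_\perp\ne0$, the two particles miss each other.

A particle displaced by much more than $\eps$ should find an independent environment. To state this precisely, let $Y$ have law $\rho$. An \emph{insertion} $\ell$ is a particle that follows a given straight line as a ghost up to a given age $s_\ell$, and becomes real at that age. Let $r_\ell(Y)$ be the factor by which it multiplies $J(Y)$. If it overlaps another particle at age $s_\ell$, it remains a ghost and $r_\ell=0$. Thus $r_\ell$ is an insertion ratio at time $t-s_\ell$, to which Eqs.~(\ref{mean}) and (\ref{moment}) apply.

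For a finite set $\cT$ of straight space-time segments, let $\chi_\cT(Y)$ be the indicator that no trajectory of $Y$ comes within $2\eps$ of $\cT$. Distances are always taken at equal ages. Two lines, which may depend on $\eps$, are \emph{apart} if their distance is $\gg\eps$ at almost every age.

\medskip
\noindent\textbf{Lemma 3.} \emph{Consider a set $\cT$ and insertions $\ell_1,\ell_2,\dots$, all bounded in number and in speed. Suppose that the line of each insertion is apart from those of the other insertions and of $\cT$.}

\emph{(a) With probability tending to one, the components of the insertions are disjoint, and their trajectories stay more than $2\eps$ from one another and from $\cT$. Encounters between two of the given straight lines are excepted.}

\emph{(b) The total variation distance between the law of $(\chi_\cT,r_{\ell_1},r_{\ell_2},\dots)$ and the product of its marginals tends to zero.}

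\emph{Proof.} Let $Y^*$ be an independent copy of $Y$. We enlarge the component of each insertion $\ell$ by using the four replicas $Y$, $Y^*$, $Y+\ell$ and $Y^*+\ell$. To a line of $\cT$ we assign the component of a permanent ghost.

Take two given lines that are apart. Suppose that their components intersect, or have an encounter that is not excepted. At the first age at which this happens, we find two disjoint sets of particles, each connected in isolation to one of the lines, whose isolated trajectories have such an encounter. By (L1) and Lemma 1, the mean number of these pairs of sets is bounded by a series over their sizes that converges uniformly in $\eps$. We may therefore fix the sizes, pass to a subsequence along which the given lines and insertion ages converge, and apply Lemma 2 to both sets.

The relative position of a line in the first tree and a line in the second is (\ref{path}) plus a given affine function of $s$. The sum now runs over the $p\ge1$ vertices on the paths to the two given lines. For $p\ge2$, the limiting lines almost surely do not meet, as before. For $p=1$, a line through a vertex on one given line must pass within $O(\eps)$ of the other given line. For almost every age of the vertex, the latter is at a distance $\gg\eps$. The relative velocity is thus confined to a vanishing solid angle, which has vanishing weight. This proves (a).

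For (b) we use an exchange argument familiar from disagreement percolation~\cite{berg}. Interchange the particles of $Y$ and $Y^*$ inside the component of $\ell_1$. This permutes the four replicas there and leaves the component unchanged, so it is an involution. It preserves $\Pi\otimes\Pi$, which is a Poisson process with independent fair colors. It also preserves $J(Y)J(Y^*)$, which factorizes over components. It therefore preserves $\rho\otimes\rho$. The interchange replaces $r_{\ell_1}(Y)$ by $r_{\ell_1}(Y^*)$, and it leaves the other variables unchanged whenever their components are disjoint from that of $\ell_1$. Hence $r_{\ell_1}$ is asymptotically independent of them. We repeat this for each insertion. $\square$
\medskip

We can now prove the main step. Write $z+u$ for $(x+u,v)$.

\medskip
\noindent\textbf{Lemma 4.} \emph{Fix $z$ and $k\ge0$. Let $S$ be the set of particles connected to $z$ for the replicas $Z$ and $Z+z$. There is a function $\gamma_k(S)$, with $\gamma_0=g_t(z)$, such that for every $u=u(\eps)$ with $\eps^{k+1}\ll|u|\ll\eps^k$,}
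\[
\av{r(z+u)\,|\,S}-\gamma_k(S)\to0\quad\text{\emph{in probability.}}
\]

\emph{Proof.} Let $\cT$ consist of the trajectories of $S$ and of $S+z$. By Mecke's formula, $S$ has the law $\mu^mM^{\otimes m}J(S)\av{\chi_\cT}\,dS/m!$ on connected sets. Given $S$, the remainder $Y=Z-S$ has the law $\rho$ conditioned on $\chi_\cT=1$. The factor $\av{\chi_\cT}$ cancels the normalization of this conditioning. By Lemma 1, it is therefore enough to fix $m$ and generic parameters of the tree, and we may neglect events in $Y$ of vanishing $\rho$-probability. Passing to subsequences, we also assume that $u/|u|$ converges.

Give the line of $z$ \emph{generation} $0$. When a line of generation $j$ takes part in a collision of $S+z$, give generation $j+1$ to both outgoing lines. Other lines have no generation. Lines that have one are empty in the replica $S$. Two of them are never the incoming lines of a vertex, since they already belong to the same component.

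Now replace $z$ by $z+u$. The line of generation $0$ is displaced by $u$. By induction using Eq.~(\ref{amplify}), a line $\ell$ of generation $1\le j\le k$, born at age $s_\ell$, is displaced at age $s$ by
\begin{equation}
|u|\,\eps^{-j}\,[(s-s_\ell)\,e_\ell+o(1)],\qquad e_\ell\ne0 .
\label{generation}
\end{equation}
Indeed, $e_\ell$ depends only on the limiting direction of $u$ and on the vertices up to the birth of $\ell$. For almost all parameters it is therefore not parallel to the relative velocity at any later vertex on $\ell$. The same holds for the direction of $u$ on the line of $z$. The displacement is $o(\eps)$ for $j<k$. For $j=k$ it is $\gg\eps$ but still $o(1)$, so that these lines miss all their former partners.

Say that a line is \emph{beyond} if its path to the line of $z$ contains another line of generation $k$. We claim that in the isolated motion of $S+(z+u)$ the displaced lines of generation $k$ remain occupied up to age $t$, the lines beyond are occupied as in $S$, and all other lines are occupied as in $S+z$, up to displacements $o(\eps)$. To check this, go through the vertices in order of age. If all lines at the vertex are beyond, it behaves as in $S$. If an incoming line has generation $k$, its partner is beyond and goes straight, again as in $S$. Every other vertex behaves as in $S+z$. By Lemma 2, there are no collisions away from the vertices.

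It remains to add $Y$. Regard the displaced lines of generation $k$ as insertions, made at their birth. They are apart from each other and from the lines of $\cT$, by Lemma 2 and Eq.~(\ref{generation}), or by $|u|\gg\eps$ if $k=0$. The other trajectories of $S+(z+u)$ are within $o(\eps)$ of $\cT$, which $Y$ avoids by $2\eps$. On the event of Lemma 3(a), the separate motions therefore fit together into the true one, and
\begin{equation}
r(z+u,S+Y)=[a(S)+o(1)]\prod_\ell r_\ell(Y).
\label{product}
\end{equation}
Here $a(S)J(S)$ is the product of $e^{-V}$ over the endpoints, at age $t$, of the occupied lines other than those of generation $k$. We take these lines undisplaced, so $a(S)$ does not depend on $u$. For $k=0$ it equals one.

By Lemma 3(b), the factors $r_\ell$ are asymptotically independent of each other and of $\chi_\cT$. By Eq.~(\ref{mean}), the mean of $r_\ell$ is $g_{t-s_\ell}(z_\ell)+o(1)$, where $z_\ell$ is the undisplaced phase point at which $\ell$ is born. We set
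\[
\gamma_k(S)=a(S)\prod_\ell g_{t-s_\ell}(z_\ell).
\]
To pass from laws to means, truncate Eq.~(\ref{product}) at a large constant. Equation~(\ref{moment}) bounds the second moment of $r(z+u)$, and also that of a product of independent copies of the $r_\ell$. The truncation can thus be removed on both sides. $\square$
\medskip

Statements (i) and (ii) follow quickly. Since $r(z)$ is a function of $S$, Lemma 4 and Eq.~(\ref{moment}) give
\[
\av{r(z)[r(z+u)-r(z+u')]}\to0
\]
for any $u,u'$ as in the lemma. Let $\delta\le\delta'$ have level $k$. All but a vanishing fraction of the displacements within a cube of either grid are of this kind. The grids are nested, so dominated convergence yields
\[
\int\av{(r_\delta-r_{\delta'})^2}M\,dz=\int\av{r\,(r_\delta-r_{\delta'})}M\,dz\to0 .
\]
The function $\psi$ is continuous with $0\le\psi(y)\le1+y^2$, and Eq.~(\ref{moment}) provides uniform integrability. Equation~(\ref{han}) now proves (ii).

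For $k=0$ we have $\av{r(z)r(z+u)}\to g_t(z)^2$, so that $r_\delta\to g_t$ in mean square. Equation~(\ref{wu}) gives $\limsup I_\delta/\mu\le H(f_t)$. In the other direction, every bounded or linearly growing function $\Phi$ of the measurement satisfies the variational inequality
\begin{equation}
I_\delta\ge\av\Phi-\ln\av{e^\Phi}_\Pi .
\label{dv}
\end{equation}
Choose $\Phi=\sum_i\varphi(z_i)$, with $\varphi$ continuous and compactly supported and with positions rounded to the centers of their cubes. The right side, divided by $\mu$, tends to $\int[f_t\varphi-M(e^\varphi-1)]\,dz$. The supremum over $\varphi$ is $H(f_t)$, which proves (i).

Turning to (iv), let $Z^\delta$ be obtained from $Z$ by redrawing each position uniformly in its cube. In Eq.~(\ref{dv}), take for $\Phi$ the $\Pi$-average of $A$ given the measurement. Then $\av\Phi=\av{A(Z^\delta)}$ and $\av{e^\Phi}_\Pi\le\av{e^A}_\Pi$. Integrating separately over the ghosts, which form overlapping groups of at least two particles, we get $\av{e^A}_\Pi\le\cZ e^{O(\mu\eps)}$ from Eq.~(\ref{cayley}). Hence
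\begin{equation}
D(\rho\|\Pi)-I_\delta\le\av{A(Z)-A(Z^\delta)}+o(\mu).
\label{deficit}
\end{equation}

We split the right side over the components of the replicas $Z$ and $Z^\delta$. The law of each shift is at most eight times the uniform law on $[-\delta,\delta]^3$, so Lemma 1 applies. A component of $n$ particles contributes $O(n)$. Those with $n\ge k+2$ therefore contribute at most $\mu[C(t+\eps)]^{k+1}$ in total.

A smaller component is a union of components of the single replica $Z$. Apart from $o(\mu)$ exceptions on average, these are generic trees. If the union is a single tree, it has at most $k$ vertices. By Eq.~(\ref{amplify}), its collisions persist, with final errors $O(\delta/\eps^k)=o(1)$. If it consists of several trees, each has at most $k-1$ vertices. All errors are then $o(\eps)$, and the trees, being more than $2\eps$ apart, do not collide. In both cases $A$ changes by $o(1)$. This proves (iv).

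For (iii), we first verify that $f_t$ is not a local Maxwellian. The freely transported density $e^{-V(x-sv)}M$ differs by $O(s^2)$ from the local Maxwellian $e^{-V(x)+sv\cdot\nabla V(x)}M$, on which the collision operator vanishes. Inserting this in the integrated Boltzmann equation shows successively that $f_s$ differs from the transported density by $O(s)$, $O(s^2)$ and $O(s^3)$, with Gaussian weights in $v$. For a unit vector $v$ it follows that
\[
\ln[f_t(x,v)f_t(x,-v)]=c(x)-t^2\,v\cdot\nabla^2V(x)\,v+O(t^3).
\]
A function with an everywhere isotropic Hessian is quadratic, and hence constant if it is periodic. For small $t_*$ there are thus a position $x$ and a collision $(v_1,v_2)\to(v_1^*,v_2^*)$ with
\begin{equation}
f_t(x,v_1^*)f_t(x,v_2^*)\ne f_t(x,v_1)f_t(x,v_2).
\label{noneq}
\end{equation}

Call $k+1$ particles a \emph{chain} if, when they are rewound in isolation, particle $0$ collides in turn with particles $1,\dots,k$ at ages less than $\tau$. We require the position of particle $0$, the velocities and the impact vectors to lie in small fixed neighborhoods. These are chosen so that the velocities identify the labels and the last collision is close to the one in Eq.~(\ref{noneq}). By Lemma 2 and the volume element in Lemma 1, the set of chains has volume $\mu^{-k}(c\tau^k+o(1))$, with $c>0$ independent of $\tau$.

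Let $U$ count the chains. The mean of $U(Z^\delta)$ is the integral, over this set, of $\mu^{k+1}$ times the cube average of $F_{k+1}(t)$. For $\delta$ of level $k$, displacements within the cubes preserve all $k$ collisions. For $\delta'$ of level $k-1$, all but a vanishing fraction of them preserve the first $k-1$ collisions and destroy the last. This follows from Eq.~(\ref{amplify}), just as Eq.~(\ref{generation}) did, starting from the relative displacement of particles $0$ and $1$.

In both cases, Lemma 2 shows that the limiting free flights after age $\tau$ do not meet. By (L2) and (L3), the cube average is therefore the product of $f_t$ over the velocities reached at age $\tau$, up to an error that vanishes as $\eps\to0$ and then $\tau\to0$. The two products differ only in the factors compared in Eq.~(\ref{noneq}). For small $\tau$ and then small $\eps$, we obtain
\begin{equation}
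|\av{U(Z^\delta)}-\av{U(Z^{\delta'})}|\ge c'\tau^k\mu,
\label{chains}
\end{equation}
with $c'>0$ independent of $\tau$.

Let $U^*$ be the largest number of disjoint chains. Then $U-U^*$ is at most the number of pairs of distinct chains that share a particle. Such a pair is a connected set of $k+2$ to $2k+1$ particles, with the two chains as replicas. By (L1) and Lemma 1, with $\tau$ in place of $t$, the mean number of pairs is $O((\tau+\eps)^{k+1}\mu)$ in both $Z^\delta$ and $Z^{\delta'}$. Fix $\tau$ so small that the difference $\Delta$ of the two means of $U^*$ is still at least $c'\tau^k\mu/2$ in absolute value.

Moving one particle changes $U^*$ by at most one. Given the $\delta'$-measurement, the $N$ positions in $Z^{\delta'}$ are independent. The bounded differences inequality~\cite{blm} then bounds the centered logarithmic moment generating function of $U^*$ at $\theta$ by $N\theta^2/8$. The mean conditional relative entropy of $Z^\delta$ versus $Z^{\delta'}$ is $I_\delta-I_{\delta'}$. The variational inequality, applied conditionally, gives $\theta\Delta\le I_\delta-I_{\delta'}+\av N\theta^2/8$ for all $\theta$. Thus
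\[
I_\delta-I_{\delta'}\ge2\Delta^2/\av N .
\]
Since $\av N=O(\mu)$, this proves (iii) and completes the proof of the theorem.

The theorem has several consequences. First, at level $0$ the hidden dissipation is $\mu[H(f_0)-H(f_t)]+o(\mu)$, which is the entropy produced according to the $H$ theorem. Now $-I_\delta$ is the coarse grained Gibbs entropy, up to terms fixed by the conserved particle number and energy. The entropy increases of Gibbs and Boltzmann therefore agree to leading order, for a dynamics without noise that is coarse grained only once. For a fixed number of one-particle cells, such an agreement is a matter of counting. Here the velocities are exact, and for $\delta\ll\eps^{2/3}$ nearly all cubes are empty. Binning the velocities as well, with any vanishing mesh, leaves (i) unchanged: the upper bound is inherited, and the proof of the lower bound is the same.

Second, no power law resolution saturates the bound of Ref.~\cite{kpv}. By (iii), a positive fraction of the dissipation remains hidden at every level. By (iv), this fraction tends to zero with the level. Since $D_\delta$ is monotone in $\delta$, we conclude that
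\[
\frac{D_\delta}{\av{W_{diss}}}\to1
\quad\Longleftrightarrow\quad
\frac{\ln\delta}{\ln\eps}\to\infty .
\]
The dissipation is only of order $k_BT$ per particle. Yet reading all of it from one snapshot on a grid takes more than any constant times $\ln\mu$ binary digits of each position.

Third, by Stein's lemma, $D_\delta$ is the error exponent for telling the forward from the backward process by repeated snapshots. Refining the measurement within a level, even by a factor close to $1/\eps$, leaves this exponent unchanged to leading order. It improves only when one more collision can be undone.

We close with the limits of the result. The time $t_*$ is a fraction of the mean free time. The Boltzmann equation has been derived for as long as it has a regular solution~\cite{dhm}, and we expect the staircase to persist there. Our proof does not show this, because it requires the connected components to stay small. We have identified the lowest step and the limit of the steps, but we have not computed the intermediate heights. For $k\ge1$, the convergence of $D_\delta/\mu$ itself is guaranteed only along subsequences, and the crossovers at $\delta\sim\eps^k$ remain to be described. Finally, we have treated a quench, for which the backward process is in equilibrium at the time of the measurement. For other protocols, the backward density must be evaluated on configurations that are exponentially rare for it, which calls for additional large deviation estimates.

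\end{document}
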